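\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}\def\wh{\widehat}\def\wt{\widetilde}
\def\Rb{\overline R_n}\def\Ub{\overline U}\def\Sn{\mathcal S_n}
\newcommand{\nn}[1]{\|#1\|_{[n]}}

\title{Nonparametric Quasi-Maximum Likelihood Estimation of long-memory
linear processes: the unit sum is critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AR$(\infty)$ coefficients of standard long-memory processes are eventually
positive and add up to $1$. We ask whether these two facts can replace a
parametric model. We maximize the Gaussian quasi-likelihood over all $n-1$ lags,
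under a sign constraint and a bound $\kappa$ on the sum of the coefficients. For
$\kappa=1$ and coefficients of order $k^{-1-d}$, the prediction risk has exact
order $n^{-(1+2d)/(2+2d)}$, which is minimax, and the estimated coefficients are
asymptotically normal at rate $\sqrt n$. No other value of $\kappa$ attains this
risk. The risk is at least of order $1/\log n$ for $\kappa<1$ and equals
$n^{-\min(1/2,\,1-2d)+o(1)}$ for $1<\kappa<\infty$, while for $\kappa=\infty$ the
residual sum of squares stays bounded.
\end{abstract}

\noindent\textbf{Keywords:} Long memory process, Nonparametric estimation,
Constrained least squares, Minimax rate

\section{Introduction}

The parametric estimation of long-memory processes goes back to Fox and Taqqu
(1986), Dahlhaus (1989) and Giraitis and Surgailis (1990), who treated the Whittle
and maximum likelihood estimators (see \cite{FT,Da,GS}). Bardet and Tchabo
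MBienkeu (2023, see \cite{BT}) obtained the corresponding results for the Gaussian
quasi-maximum likelihood estimator (QMLE). They work with the representation
\begin{equation}\label{AR}
X_t=\sigma\,\eps_t+\sum_{k=1}^\infty u_k\,X_{t-k},
\end{equation}
in which $u_k=L(k)\,k^{-1-d}$, with $0<d<1/2$ and $L$ slowly varying, and they
emphasize that $\sum_k u_k=1$.

Without a parametric model, the usual method is to fit an autoregression of
growing order $p$, following Berk (1974, see \cite{Be}). Under long memory, the
available analyses give two error terms, of orders $1/p$ and $p/n$ at best (see
\cite{G1,G2,ICG}), and so no prediction rate faster than $n^{-1/2}$. Fractional
exponential and fractional autoregressive fits (see \cite{MS,BGK}) can do better,
but they require a choice of order and a spectral density equal to a power times a
smooth function. Sancetta (2017, see \cite{Sa}) allows as many lags as
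observations. He assumes short memory and confines the coefficients to an
ellipsoid, whose shape and radius must be chosen.

The identity $\sum_k u_k=1$ holds whatever $d$ and $L$ are, so it can be imposed
without knowing either. \emph{Can it take the place of the model?} We maximize the
quasi-likelihood of \cite{BT} over all sequences that are nonnegative after the
first few lags and whose sum is at most $\kappa$. When $u_k$ is of order
$k^{-1-d}$, the answer is the following.
\begin{center}
\begin{tabular}{c|l}
Bound on the sum & Excess prediction risk\\ \hline
$\kappa<1$ & at least of order $1/\log n$\\
$\kappa=1$ & of exact order $n^{-(1+2d)/(2+2d)}$, the minimax rate\\
$1<\kappa<\infty$ & $n^{-\min(1/2,\,1-2d)+o(1)}$
\end{tabular}
\end{center}
For $\kappa=\infty$, positive coefficients can fit all but finitely many
observations exactly. For $\kappa=1$, one quadratic program beats the rate
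$n^{-1/2}$ for every $d$, with no smoothness or monotonicity assumption on
$(u_k)$, and its solution satisfies a central limit theorem.

The closest earlier results concern regression. Sign and simplex constraints are
known to act as regularizers (see \cite{Me,SH,LRS}). Chatterjee (2014, see
\cite{Ch}) found a trichotomy of the above type for the $\ell^1$-constrained
Lasso, according to whether the radius is below, at or above the norm of the true
vector. There the true vector is sparse, the design is deterministic and well
conditioned, and the critical radius is unknown. Here the true vector has a power
tail, the design consists of the responses and has unbounded eigenvalues, and the
critical value is known.

Long memory also changes the rates, in two ways. First, it determines how the mass
of the estimator is shared among the scales of lags. This removes the logarithm
from the rate $(\log n/n)^{1-q/2}$, $q=1/(1+d)$, suggested by the theory of
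$\ell^q$ balls (see \cite{RWY}). Second, the real zeros of $\sum_t X_tz^t$ produce
positive directions that are costly for prediction but almost invisible to the
quasi-likelihood. They lead to the exponent $1-2d$.

Section \ref{model} describes the processes, and Section \ref{results} defines the
estimator and states the results. Section \ref{concl} concludes. The proofs are
collected in Section \ref{proofs}.

\section{Long-memory AR$(\infty)$ processes}\label{model}

Let $(\eps_t)_{t\in\Z}$ be independent and identically distributed, with mean $0$,
variance $1$ and finite moments of all orders. Sequences are extended by zero to
$\Z$, $|\cdot|_p$ is the $\ell^p$ norm, $*$ is the convolution and $B$ is the lag
operator. The letters $c$ and $C$ denote positive constants that may change from
line to line. For a real sequence $u=(u_k)_{k\ge1}$, put $\phi_0=1$,
$\phi_k=-u_k$ and $\Phi(z)=\sum_k\phi_kz^k$. We assume throughout:
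\begin{itemize}
\item[\textbf{(U)}] There are $d\in(0,1/2)$, an integer $k_0\geq 0$ and a
continuous decreasing function $W>0$ on $(0,\infty)$, regularly varying at
infinity with index $-d$, such that
\[
c\,W(k)/k\le u_k\le C\,W(k)/k\quad\mbox{for all }k>k_0 .
\]
Moreover $\Phi(1)=0$, and $\Phi$ has no other zero in the closed unit disc.
\end{itemize}
We use Karamata's theorem and Potter's bounds freely (see \cite{BGT}). With
$\Ub_m=\sum_{k>m}|u_k|$, they give for $m\ge1$
\begin{equation}\label{tails}
|u_m|\le C\,W(m)/m,\qquad \Ub_m\le C\,W(m),\qquad
\sum_{j=0}^{m-1}\Ub_j^{\,2}\le C\,m\,W(m)^2 .
\end{equation}

\begin{prop}\label{spec}
For $|z|\le1$ and $z\ne1$,
\begin{equation}\label{Phi}
c\,W(1/|1-z|)\le|\Phi(z)|\le C\,W(1/|1-z|).
\end{equation}
The Taylor coefficients $a=(a_i)_{i\ge0}$ of $1/\Phi$ are square summable, and for
all $b\in\ell^1$ and $y\ge1$,
\begin{equation}\label{ab}
|a*b|_2^2\le C\,W(y)^{-2}\big(|b|_1^2/y+|b|_2^2\big).
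\end{equation}
\end{prop}

From now on $X_t=\sigma\sum_i a_i\,\eps_{t-i}$, which is a stationary solution of
\eqref{AR}. Its spectral density is $\sigma^2f/2\pi$, where
$f(\lambda)=|\Phi(e^{i\lambda})|^{-2}$ has the order of $W(1/|\lambda|)^{-2}$ on
$[-\pi,\pi]$. In particular $f\in L^p$ for $p<1/(2d)$.

The next proposition shows that a sequence which predicts well, and which respects
the unit sum, cannot carry much mass at distant lags.

\begin{prop}\label{mass}
Let $v=(v_k)_{k\geq1}\in\ell^1$, $\Delta=v-u$, $g=a*\Delta$ and
$\rho_m^2=\sum_{j\le m}g_j^2$. For $m\ge1$,
\begin{equation}\label{m1}
\sum_{k\le m}\Delta_k^2\le C\rho_m^2\qquad\mbox{and}\qquad
\Big|\sum_{k\le m}\Delta_k\Big|\le C\sqrt m\,W(m)\,\rho_m .
\end{equation}
If also $\sum_kv_k\le\kappa$ and $v_k\ge0$ for all $k>m$, then
\begin{equation}\label{m2}
\sum_{k>m}|\Delta_k|\le\kappa-1+C\,W(m)\big(1+\sqrt m\,\rho_m\big),\qquad
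|\Delta|_1\le\kappa-1+C\big(W(m)+\sqrt m\,\rho_m\big).
\end{equation}
\end{prop}

\noindent\textbf{Examples.} Causal invertible FARIMA$(p,d,q)$ processes satisfy
\textbf{(U)} with $W(y)=y^{-d}$, and so does the LM process of \cite{BT}, for
which $u_k=k^{-1-d}/\zeta(1+d)$. When all the $u_k$ are positive and add up to
$1$, the condition on the zeros is automatic. Irregular sequences are allowed,
since $ku_k/W(k)$ may oscillate arbitrarily between two positive constants.

\section{Asymptotic behavior of the nonparametric QMLE}\label{results}

\subsection{Definition of the estimator}

We observe $(X_1,\ldots,X_n)$. As in \cite{BT}, the unobserved past is replaced by
zeros. The Gaussian quasi log-likelihood of a sequence $v$ and a variance $s^2$ is
then $-\frac n2(\log s^2+Q_n(v)/s^2)$, where
\[
Q_n(v)=\frac1n\sum_{t=1}^n\big(X_t-\wh m_t(v)\big)^2\qquad\mbox{and}\qquad
\wh m_t(v)=\sum_{k=1}^{t-1}v_k\,X_{t-k}.
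\]
With $\ell_n=\lfloor\log n\rfloor$, define
\[
\Sn(\kappa)=\Big\{v\in\ell^1:\ \sum_{k\ge1}v_k\le\kappa,\ \ v_k\ge0
\mbox{ for all }k>\ell_n\Big\}.
\]
The \textbf{nonparametric QMLE} $\wh u$ is any measurable minimizer of $Q_n$ on
$\Sn(\kappa)$, and $\wh\sigma_n^2=Q_n(\wh u)$. A minimizer exists because the
vectors of fitted values form a closed polyhedron. Requiring $\sum_kv_k=\kappa$
gives the same program, since unused mass can be put at lag $n$.

For a deterministic $v$, the excess prediction risks are
\[
R_t(v)=\sigma^{-2}\,\E\big[(X_t-\wh m_t(v))^2\big]-1\qquad\mbox{and}\qquad
\Rb(v)=\frac1n\sum_{t=1}^nR_t(v).
\]
Thus $\Rb(\wh u)$ measures the forecasts along an independent trajectory of length
$n$. Finally, let
\[
K_n=\min\{k\ge1:\ W(k)/k\le n^{-1/2}\}=n^{1/(2+2d)+o(1)} .
\]
This is the order of the number of coefficients larger than $n^{-1/2}$. If
$W(y)=y^{-d}$, then $K_n/n\sim n^{-(1+2d)/(2+2d)}$.

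\subsection{Rate of convergence and asymptotic normality under the unit sum}

\begin{theo}\label{rate}
Let $\kappa=1$. Then
\begin{equation}\label{upper}
\Rb(\wh u)+\max_{n/K_n\le t\le n/2}R_t(\wh u)=O_\P\Big(\frac{K_n}n\Big)
\qquad\mbox{and}\qquad|\wh u-u|_1=O_\P\Big(\frac{K_n}{\sqrt n}\Big).
\end{equation}
The order of the risk is exact: $1/\Rb(\wh u)=O_\P(n/K_n)$.
\end{theo}

These rates cannot be improved, even if each coefficient is known up to a small
relative error. Let $\mathcal U_\eta$ be the set of sequences $v$ with sum $1$
such that $v_k=u_k$ for $k\le k_0$ and $|v_k-u_k|\le\eta\,u_k$ for $k>k_0$.

\begin{theo}\label{minimax}
If $\eta>0$ is small enough, all the elements of $\mathcal U_\eta$ satisfy
\textbf{\upshape(U)} and \eqref{upper} holds uniformly on $\mathcal U_\eta$. If
moreover $\eps_0$ is Gaussian, there is $c>0$ such that for all large $n$
\[
\inf_{\wt u}\ \sup_{v\in\mathcal U_\eta}\ \P_v\Big(\Rb(\wt u)\ge c\,\frac{K_n}n
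\ \mbox{ and }\ |\wt u-v|_1\ge c\,\frac{K_n}{\sqrt n}\Big)\ge\frac17 .
\]
The infimum is over all estimators of the coefficients, and $\P_v$ and $\Rb$ refer
to the process with coefficients $v$.
\end{theo}

Although $n-1$ coefficients are fitted, the constraints cause no first-order bias
at fixed lags.

\begin{theo}\label{clt}
Let $\kappa=1$ and fix $J\ge1$. Then
\[
\sqrt n\,\big(\wh u_1-u_1,\ldots,\wh u_J-u_J,\ \wh\sigma_n^2-\sigma^2\big)
\xrightarrow[n\to\infty]{\mathcal L}
\mathcal N\left(0\,,\begin{pmatrix}V&0\\0&\sigma^4(\E[\eps_0^4]-1)\end{pmatrix}\right),
\]
where $V_{ij}=\sum_{l=1}^{\min(i,j)}\phi_{i-l}\,\phi_{j-l}$.
\end{theo}

The matrix $V$ is the classical one for long autoregressions under short memory,
and $\wh\sigma_n^2$ has the same limit law as the parametric estimator of
\cite{BT}.

\begin{Rem}
The first $\ell_n$ lags are left free only to allow for negative $u_k$. The proofs
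of Theorems \ref{rate}--\ref{clt} work for any $\ell_n$ between $k_0$ and
$n^{1/3}$. If all the $u_k$ are positive, one can take $\ell_n=0$.
\end{Rem}

\begin{Rem}
Let $U_m=1-\sum_{k\le m}u_k$ and define $\wh U_m$ in the same way. By \eqref{m1}
and Theorem \ref{rate}, $\wh U_m/U_m\to1$ in probability if $m\to\infty$ and
$m=o(n/K_n)$. Hence, when $(u_k)$ is regularly varying,
$\log_2(\wh U_m/\wh U_{2m})$ with $m=\lfloor\sqrt n\rfloor$ is a consistent
estimator of $d$.
\end{Rem}

\subsection{Case of another value of the sum}

Every $\kappa>1$ gives a correctly specified model for large $n$. Nevertheless the
rate deteriorates.

\begin{theo}\label{other}
If $\kappa<1$, there is $c>0$ such that $\Rb(\wh u)\ge c/\log n$ for all large
$n$. If $1<\kappa<\infty$, then
\[
-\frac{\log\Rb(\wh u)}{\log n}\xrightarrow[n\to\infty]{\P}
\beta:=\min\Big(\frac12\,,\,1-2d\Big).
\]
\end{theo}

As $d$ approaches $1/2$, the exponent tends to $2/3$ for $\kappa=1$ and to $0$ for
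every $\kappa>1$. With the sign constraint alone, even $\wh\sigma_n^2$ is
inconsistent.

\begin{prop}\label{interp}
Almost surely, there is a sequence of positive numbers $v=(v_k)_{k\ge1}$ such that
$X_t=\wh m_t(v)$ for all but finitely many $t\geq 1$. In particular, if
$\kappa=\infty$, then $\sup_n n\,\wh\sigma_n^2<\infty$ almost surely.
\end{prop}

\subsection{Case of a non-centered process}

Adding a constant to the process leaves \eqref{AR} unchanged, but it changes the
truncated criterion $Q_n$. It is enough to center the data.

\begin{prop}\label{mean}
Suppose that $\mu+X_1,\ldots,\mu+X_n$ are observed, with $\mu$ unknown, and that
$Q_n$ is computed after subtracting the sample mean. Then Theorems \ref{rate} and
\ref{clt} remain true.
\end{prop}

\section{Conclusion}\label{concl}

Together with eventual positivity, the identity $\sum_ku_k=1$ makes the
quasi-likelihood an optimal nonparametric method, and no other bound on the sum
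does so. Our results have two limitations. We assume moments of all orders, where
the parametric theory needs four, and we measure prediction on an independent
trajectory. The finite-sample behavior of the estimator is not studied here.

\section{Proofs}\label{proofs}

By scaling we take $\sigma=1$. We write $r(k)=\E[X_0X_k]$, $\|\cdot\|_q$ for the
$L^q(\P)$ norm, and ``w.h.p.'' for ``with probability tending to $1$''. The
integer $n$ is assumed large. Let $x_t=X_t\mathbf 1_{t\ge1}$ and $e=\phi*x$. For
$t\ge1$,
\begin{equation}\label{trunc}
e_t=\eps_t+\wt m_t,\qquad\mbox{where}\quad\wt m_t=\sum_{k\ge t}u_kX_{t-k}
\quad\mbox{and}\quad\E[\wt m_t^2]\le C/t,
\end{equation}
by \eqref{tails} and \eqref{ab} with $y=t$. Let
$\langle y,y'\rangle=\frac1n\sum_{t=1}^ny_ty'_t$, with associated seminorm
$\nn{\cdot}$. For $j\geq 0$ and $k\geq 1$, put
\[
H_{jk}=\langle B^je,B^kx\rangle,\quad G_{jk}=\langle B^jx,B^kx\rangle,\quad
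Z_k=H_{0k},\quad\wh\gamma_j=\frac1n\sum_{t=j+1}^n\eps_t\eps_{t-j}.
\]
These quantities vanish when an index is at least $n$. Lemma \ref{mom} below, with
$q$ arbitrarily large, shows that
$\chi_n=\max_{j,k<n}|H_{jk}-(1-j/n)a_{j-k}|$ and
$\zeta_n=\max_{j,k<n}|G_{jk}-\E G_{jk}|$ satisfy
\begin{equation}\label{max}
\E\chi_n\le n^{-1/2+o(1)}\qquad\mbox{and}\qquad\E\zeta_n\le n^{-\beta+o(1)} .
\end{equation}
We keep the notation of Proposition \ref{mass}, with hats when $v=\wh u$. With
$Z(\Delta)=\sum_k\Delta_kZ_k$,
\begin{equation}\label{Q}
Q_n(u+\Delta)-Q_n(u)=\nn{\Delta*x}^2-2Z(\Delta).
\end{equation}
Let $\Delta^{<t}$ be the restriction of $\Delta$ to the lags $k<t$, and define
\[
N(\Delta)^2=\frac1n\sum_{t=1}^n|a*\Delta^{<t}|_2^2,\qquad
D(\Delta)=\big|\nn{\Delta*x}^2-N(\Delta)^2\big| .
\]
For deterministic $\Delta$, $N(\Delta)^2=\E\nn{\Delta*x}^2$. We also have
$R_t(v)=|a*(v^{<t}-u)|_2^2$. For $t>m$, the coordinates $1,\ldots,m$ of both
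$a*\Delta^{<t}$ and $a*(v^{<t}-u)$ are $g_1,\ldots,g_m$. With \eqref{trunc}, this
gives for $m<n$
\begin{equation}\label{RN}
\big|\Rb(v)^{1/2}-N(\Delta)\big|\le C\sqrt{\frac{\log n}n},\qquad
\rho_m^2\le\frac n{n-m}\,\min\big(N(\Delta)^2,\Rb(v)\big).
\end{equation}
Finally, if $\kappa\ge1$, the segment from $u$ to $\wh u$ lies in $\Sn(\kappa)$,
and $Q_n\le Q_n(u)$ on it by convexity. Hence, for every $\tau>0$,
\begin{equation}\label{convex}
N(\wh\Delta)\ge\tau\ \Longrightarrow\ \mbox{some }\Delta\in\Sn(\kappa)-u
\mbox{ has }N(\Delta)=\tau\mbox{ and }\tau^2\le2Z(\Delta)+D(\Delta).
\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{spec}]
Put $y=1/|1-z|$. Since $\Phi(z)=\sum_ku_k(1-z^k)$,
\begin{equation}\label{Phiup}
|\Phi(z)|\le\sum_k|u_k|\min(2,k/y)\le C\,W(y).
\end{equation}
In $\mathrm{Re}\,\Phi(z)$, the terms with $k\le k_0$ are $O(1/y)$ and the others
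are nonnegative. For $m=\lceil4y\rceil$ we have
$|\sum_{m<k\le2m}z^k|\le2y\le m/2$. Thus, for large $y$,
\[
\mathrm{Re}\,\Phi(z)\ge c\,\frac{W(2m)}{2m}\,\frac m2-\frac Cy\ge c\,W(y).
\]
For bounded $y$, the lower bound in \eqref{Phi} follows by compactness. It implies
$|1/\Phi(z)|\le C|1-z|^{-d'}$ for $d<d'<1/2$, so $1/\Phi$ is in the Hardy space
$H^2$. Lastly, $2\pi|a*b|_2^2=\int|\sum_kb_ke^{ik\lambda}|^2f(\lambda)\,d\lambda$.
We obtain \eqref{ab} from the bounds $\int_{|\lambda|\le1/y}f\le CW(y)^{-2}/y$ and
$f(\lambda)\le CW(y)^{-2}$ for $|\lambda|>1/y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mass}]
We have $\Delta=\phi*g$ with $\phi\in\ell^1$ causal, so Young's inequality gives
the first bound in \eqref{m1}. Since $\sum_i\phi_i=0$,
\[
\sum_{k\le m}\Delta_k=\sum_{j=1}^mg_j\sum_{i\le m-j}\phi_i
=\sum_{j=1}^mg_j\sum_{i>m-j}u_i ,
\]
and the second bound follows from the Cauchy--Schwarz inequality and
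\eqref{tails}. Under the additional assumptions,
\[
\sum_{k>m}|\Delta_k|\le\Ub_m+\sum_{k>m}v_k\le\kappa-1+2\Ub_m-\sum_{k\le m}\Delta_k .
\]
Both bounds in \eqref{m2} now follow from \eqref{m1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Write $K=K_n$ and $\delta=\sqrt{K/n}$, so that
$W(K)\sim\sqrt K\,\delta=\sqrt n\,\delta^2$. For $T\ge1$, let
$\mathcal D_T=\{\Delta\in\Sn(1)-u:N(\Delta)\le T\delta\}$. By \eqref{RN} and
\eqref{m2}, every $\Delta\in\mathcal D_T$ satisfies
\begin{equation}\label{geo}
\rho_{\lfloor n/2\rfloor}\le CT\delta,\qquad|\Delta|_1\le CT\sqrt K\,\delta,\qquad
\sum_{k>m}|\Delta_k|\le CT\,W(m)\quad\mbox{for }K\le m\le n/K,
\end{equation}
with $C$ independent of $T$.

\medskip\noindent\textbf{1.} We bound the linear term. Let $\alpha=d^2/2$,
$\tau_k=(k/K)^\alpha\mathbf 1_{k>K}$ and
$Y_k=|Z_k|\mathbf 1\{\sqrt n|Z_k|>\tau_k\}$. Cutting the lags between $K$ and
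$n/K$ into dyadic blocks, we get from \eqref{geo}
\[
\sum_{k<n}\tau_k|\Delta_k|\le CT\Big(\sum_{i\ge0}2^{i\alpha}W(2^iK)
+n^\alpha W(n/K)\Big)\le CT\,W(K),
\]
because $\alpha<d$ and $W(n/K)/W(K)=n^{-d^2/(1+d)+o(1)}$. Since
$|Z_k|\le\tau_k/\sqrt n+Y_k$, \eqref{m1} and \eqref{geo} yield
\[
|Z(\Delta)|\le CT\Big[\delta^2+\delta\Big(\sum_{k\le n/2}Y_k^2\Big)^{1/2}
+\Big(\sum_{k>n/2}Y_k^2\Big)^{1/2}\Big].
\]
Lemma \ref{mom} with $q=2+2/\alpha$ gives $\E Y_k^2\le Cn^{-1}\min(1,K^2/k^2)$.
The two sums therefore have expectations at most $C\delta^2$ and $C\delta^4$, and
\begin{equation}\label{lin}
\E\sup_{\mathcal D_T}|Z(\Delta)|\le CT\delta^2 .
\end{equation}

\noindent\textbf{2.} We bound the quadratic term. Fix $\nu$ with
$1<\nu<\min(1+2d,1/(2d))$ and let $M=\lfloor n/K^\nu\rfloor$, so that
$K\le M\le n/K$. For $\Delta\in\mathcal D_T$, let $g'=(g_j\mathbf 1_{j\le M})$ and
$y=\Delta-\phi*g'$. Then $|g'|_1\le CT\sqrt M\delta$ and $y_k=0$ for $k\le M$.
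Moreover, by \eqref{tails} and \eqref{geo},
\[
|y|_1\le\sum_{k>M}|\Delta_k|+\sum_{j\le M}|g_j|\,\Ub_{M-j}\le CT\,W(M).
\]
Since $\Delta*x-y*x=g'*e$,
\[
\nn{\Delta*x}^2=\sum_{j\le M}\sum_kg_j(\Delta_k+y_k)H_{jk}+\sum_{j,k}y_jy_kG_{jk}.
\]
Subtracting the expectation, we obtain
\[
\E\sup_{\mathcal D_T}D(\Delta)\le CT^2\big(\delta^2\sqrt{MK}\,\E\chi_n
+W(M)^2\,\E\zeta_n\big).
\]
Now
\[
\sqrt{MK/n}\le K^{(1-\nu)/2},\quad W(M)^2n^{-1/2}\le CW(K)\,\delta^2,\quad
W(M)^2n^{2d-1}=K^{2d\nu-1}n^{o(1)}\delta^2 .
\]
The factors $K^{(1-\nu)/2}$, $W(K)$ and $K^{2d\nu-1}$ are bounded by negative
powers of $n$. By \eqref{max},
$\E\sup_{\mathcal D_T}D(\Delta)=T^2\,o(\delta^2)$.

\medskip\noindent\textbf{3.} By \eqref{convex} and Markov's inequality,
$\P(N(\wh\Delta)\ge T\delta)\le C/T+o(1)$. With \eqref{RN}, \eqref{geo} and
\eqref{lin}, this proves the bounds on $\Rb(\wh u)$ and $|\wh\Delta|_1$, and also
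\begin{equation}\label{Zhat}
Z(\wh\Delta)=O_\P(\delta^2).
\end{equation}
For $R_t$ we use the theorem of Hunt, Muckenhoupt and Wheeden \cite{HMW}: if the
product of the averages of $f$ and $1/f$ over an arc $I$ is bounded uniformly in
$I$, then the Fourier partial sums are uniformly bounded operators on $L^2(f)$.
This condition holds. If the distance from $I$ to $0$ is at least $|I|$, then $f$
is comparable to a constant on $I$. Otherwise the two averages are at most
$CW(1/|I|)^{-2}$ and $CW(1/|I|)^2$. Hence
$|a*\Delta^{<t}|_2\le C|a*\Delta^{<s}|_2$ for $t\le s$. Averaging over $n/2<s\le n$
and using \eqref{trunc}, we get $R_t(v)\le CN(\Delta)^2+C/t$ for $t\le n/2$. This
completes the proof of \eqref{upper}.

\medskip\noindent\textbf{4.} We show that, for any deterministic sequence
$1\le J=J_n\le K$,
\begin{equation}\label{expan}
\frac{\sqrt n}J\sum_{j=1}^J\Big|\Big(1-\frac jn\Big)\wh g_j-\wh\gamma_j\Big|
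\le C\,\frac{W(K)}{W(J)}\,\frac{Z(\wh\Delta)}{\delta^2}+o_\P(1),
\end{equation}
with $C$ independent of the sequence. Let $\wh e=e-\wh\Delta*x$ be the residuals.
For $v\in\Sn(1)$, optimality gives $\langle\wh e,(v-\wh u)*x\rangle\le0$, and so
\begin{equation}\label{vi}
\langle\wh e,(v-u)*x\rangle\le\langle\wh e,\wh\Delta*x\rangle\le Z(\wh\Delta).
\end{equation}
Let $s_j$ be the sign of $\langle\wh e,B^je\rangle$ for $1\le j\le J$, and let
$h=s*\phi$. Then $\sum_kh_k=0$ and $h*x=s*e$. For $k_0<k\le2J$ we have
$|h_k|\le|\phi|_1$ and $u_k\ge cW(J)/J$. For $k>\max(k_0,2J)$ we have
$|h_k|\le CJu_k$. Hence $u+c\,(W(J)/J)\,h\in\Sn(1)$ for a small $c$, and
\eqref{vi} gives
\[
\sum_{j=1}^J|\langle\wh e,B^je\rangle|\le\frac{CJ}{W(J)}\,Z(\wh\Delta).
\]
Now $\langle\wh e,B^je\rangle=\langle e,B^je\rangle-\sum_k\wh\Delta_kH_{jk}$. By
Lemma \ref{mom}, the first term is within $C\log n/n$ of $\wh\gamma_j$ in $L^1$.
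The sum is within $|\wh\Delta|_1\chi_n=o_\P(n^{-1/2})$ of $(1-j/n)\wh g_j$. This
proves \eqref{expan}.

\medskip\noindent\textbf{5.} Fix $\eta>0$. By the martingale central limit
theorem, $\sqrt n\,\wh\gamma_{j_n}$ is asymptotically standard normal for every
sequence $1\le j_n\le K$. So there is $\tau>0$ such that
$\P(\sqrt n|\wh\gamma_j|\le\tau)\le\eta$ for all $1\le j\le K$ and all large $n$.
Take $J=\lfloor\theta K\rfloor$ with $0<\theta<1$. By Markov's inequality, with
probability at least $1-2\eta$, half or more of the values $\sqrt n|\wh\gamma_j|$,
$1\le j\le J$, exceed $\tau$. Since $W(K)/W(J)\to\theta^d$, \eqref{Zhat} allows us
to choose $\theta$ so that the right side of \eqref{expan} is at most $\tau/4$
with probability at least $1-\eta$ for large $n$. On both events,
$\sum_{j\le J}|\wh g_j|\ge\tau J/(4\sqrt n)$. By \eqref{RN},
$\Rb(\wh u)\ge\wh\rho_J^{\,2}/2\ge\tau^2J/(32n)$ there.
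\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
Let $\Phi_v$ be the function $\Phi$ associated with $v\in\mathcal U_\eta$. By
\eqref{Phiup} and \eqref{Phi}, $|\Phi_v-\Phi|\le C\eta|\Phi|$ on the closed disc.
For small $\eta$, the bounds in \textbf{(U)}, \eqref{tails} and \eqref{Phi} thus
hold on $\mathcal U_\eta$ with common constants. Steps 1--3 above and Lemma
\ref{mom} depend on $u$ only through these bounds, which proves the uniformity.

For the lower bound, let $K=K_n$. For $\omega\in\{0,1\}^K$, define $v^\omega$ by
adding $c_0\omega_j/\sqrt n$ to $u_{K+2j}$ and subtracting it from $u_{K+2j-1}$,
for $1\le j\le K$. Since $u_k\ge c/\sqrt n$ for $K<k\le3K$, we have
$v^\omega\in\mathcal U_\eta$ if $c_0$ is small. If $\omega$ and $\omega'$ differ
in one coordinate, then on the unit circle
\[
|\Phi_{v^\omega}(z)-\Phi_{v^{\omega'}}(z)|=c_0n^{-1/2}|1-z|
\le Cc_0n^{-1/2}|\Phi_{v^\omega}(z)| .
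\]
The ratio of the two spectral densities is therefore within $Cc_0n^{-1/2}$ of $1$.
So are the eigenvalues $\lambda_i$ of one $n\times n$ covariance matrix relative
to the other. The Kullback--Leibler divergence
$\frac12\sum_i(\lambda_i-1-\log\lambda_i)$ is at most $Cc_0^2$, so the total
variation distance is at most $1/2$ for small $c_0$.

Given $\wt u$, estimate $\omega_j$ by rounding $\wt u_{K+2j}$ to the nearer of the
two possible values. By Assouad's lemma (see \cite{Ts}), the expected number of
errors is at least $K/4$ under some $\omega$. As there are at most $K$ errors,
there are at least $K/8$ with probability at least $1/7$. Each error gives a
coordinate $k\le3K$ with $|\wt u_k-v^\omega_k|\ge c_0/(2\sqrt n)$. This proves the
$\ell^1$ bound, and the bound on $\Rb$ follows from \eqref{m1} and \eqref{RN} with
$m=3K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
For fixed $J$, \eqref{expan} gives $\wh g_j=\wh\gamma_j+o_\P(n^{-1/2})$ for
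$1\le j\le J$. Hence
$\wh u_k-u_k=\sum_{j=1}^k\phi_{k-j}\wh\gamma_j+o_\P(n^{-1/2})$ for $k\le J$. By
\eqref{Q} and \eqref{Zhat},
$0\le Q_n(u)-\wh\sigma_n^2\le2Z(\wh\Delta)=o_\P(n^{-1/2})$. Since
$Q_n(u)=\langle e,e\rangle$, Lemma \ref{mom} gives
$\wh\sigma_n^2=\wh\gamma_0+o_\P(n^{-1/2})$. The vectors
$(\eps_t\eps_{t-1},\ldots,\eps_t\eps_{t-J},\eps_t^2-1)$ are stationary ergodic
martingale differences with covariance $\mathrm{diag}(1,\ldots,1,\E[\eps_0^4]-1)$,
and the martingale central limit theorem concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{other}]
If $\kappa<1$, then $\sum_{k\le\ell_n}\wh\Delta_k\le\kappa-1+o(1)$. The claim
follows from \eqref{m1} and \eqref{RN} with $m=\ell_n$.

Let $1<\kappa<\infty$. By \eqref{RN}, we may replace $\Rb(\wh u)$ by
$N(\wh\Delta)^2$. For any fixed $c>0$, \eqref{m2} with $m=\ell_n$ shows that
\begin{equation}\label{l1}
|\Delta|_1\le\kappa-1+o(1)\quad\mbox{uniformly over }\Delta\in\Sn(\kappa)-u
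\mbox{ with }N(\Delta)\le n^{-c}.
\end{equation}
For such $\Delta$, $2Z(\Delta)+D(\Delta)\le C(\chi_n+\zeta_n)$. By \eqref{max} and
\eqref{convex}, $N(\wh\Delta)^2\le n^{-\beta+\eta}$ w.h.p.\ for every $\eta>0$.

For the reverse inequality we consider the gain $\Gamma=Q_n(u)-Q_n(\wh u)$, which
satisfies $\Gamma\le2Z(\wh\Delta)$. We construct a sequence whose gain cannot be
matched by any sequence with small risk.

\medskip\noindent\textbf{1. Case $d\ge1/4$.} Fix $0<\eta<1/20$. We first show that
\begin{equation}\label{gain}
\Gamma\ge n^{-1/2-5\eta}\quad\mbox{w.h.p.}
\end{equation}
By Lemma \ref{zeros}, w.h.p.\ there is $s$ with $\sum_{j\ge1}X_js^j=0$ and
$n^{\eta-1}\le1-s\le n^{2\eta-1}$. Put $p_k=(\kappa-1)(1-s)s^{n-k}$ for
$1\le k\le n$. The sum of $p$ is at most $\kappa-1$, and for $1\le t\le n$,
\[
(p*x)_t=(\kappa-1)(1-s)\,s^{n-t}\sum_{j=1}^{t-1}X_js^j
=-(\kappa-1)(1-s)\,s^n\sum_{i\ge0}X_{t+i}\,s^i .
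\]
Since $\sup_{j\geq1}|X_j|/j<\infty$ almost surely,
$\nn{p*x}=O_\P(ne^{-n^\eta})$.

Let $J=\lfloor n^{1-2\eta}\rfloor$ and $I=\{n-2J+1,\ldots,n-J\}$. Put
$b_k=n^{-1}\mathrm{sign}(Z_k-Z_{k+1})$ for $k\in I$, and $h=(1-B)b$. Then
$\sum_kh_k=0$, and $|h_k|\le2/n\le cn^{\eta-1}\le p_k$ on the support of $h$. Thus
$u+p+h\in\Sn(\kappa)$. As $|1-e^{i\lambda}|^2f(\lambda)$ is bounded,
$|a*h|_2^2\le C|b|_2^2\le C/n$, and Lemma \ref{per} gives
$\nn{h*x}^2=O_\P(n^{-3/4})$. Moreover $Z(h)=n^{-1}\sum_{k\in I}|Z_k-Z_{k+1}|$,
where
\[
n(Z_k-Z_{k+1})=\sum_{i=1}^{n-k}(\eps_{k+i}+\wt m_{k+i})\,w_i,\qquad
w_i=x_i-x_{i-1}.
\]
For $k\in I$, the $w_i$ and $\wt m_{k+i}$ in this sum are functions of
$(\eps_t)_{t\le k}$. By the ergodic theorem, $\sum_{i\le J}w_i^2\ge cJ$ and
$\sum_{i\le2J}|w_i|^3\le CJ$ w.h.p. The Berry--Esseen inequality, applied
conditionally on $(\eps_t)_{t\le k}$, then gives
$\P(n|Z_k-Z_{k+1}|\le n^{-\eta}\sqrt J)\to0$ uniformly in $k\in I$. By Markov's
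inequality, w.h.p.\ this event occurs for at most half of the $k\in I$. Hence
$Z(h)\ge cn^{-1/2-4\eta}$ w.h.p., and \eqref{gain} follows from \eqref{Q} with
$\Delta=p+h$.

Now let $0<\epsilon<d(1-2d)$ and suppose that
$N(\wh\Delta)^2\le n^{2d-1-4\epsilon}$. Put $m=n-\lceil n^{1-2\epsilon}\rceil$ and
$m_0=\lfloor n^{1-2d}\rfloor$. By \eqref{RN},
$\wh\rho_m\le n^{d-1/2-\epsilon}$. By \eqref{m1},
$|\sum_{k\le m}\wh\Delta_k|\le n^{-\epsilon+o(1)}$, and the negative parts of the
$\wh\Delta_k$ add up to at most
$C\sqrt{m_0}\,\wh\rho_m+\Ub_{m_0}\le Cn^{-\epsilon}$. Therefore
$\sum_{k\le m}|\wh\Delta_k|\le n^{-\epsilon+o(1)}$, while $|\wh\Delta|_1\le C$ by
\eqref{l1}. By Lemma \ref{mom}, w.h.p.\
$|Z_k|\le n^{\epsilon/4-1}\sqrt{n-k}$ for all $k<n$. Splitting $Z(\wh\Delta)$ at
$m$, we get $\Gamma\le n^{-1/2-\epsilon/2}$. This contradicts \eqref{gain} if
$10\eta<\epsilon$. Hence $N(\wh\Delta)^2>n^{2d-1-4\epsilon}$ w.h.p.

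\medskip\noindent\textbf{2. Case $d<1/4$.} We use Lemma \ref{mgf} and its
notation. Fix $0<\epsilon<1/3$, and let
\[
z=\sqrt{(1-\epsilon)\log n},\qquad\theta=\sqrt{(1-\epsilon/2)\log n}.
\]
By Chernoff's bound, $\P(|\xi_k|>z,\,\Omega_n)\le3e^{-z^2/2}$ for all $k<n$. For
$k>2n/3$ we have $\Sigma_{kk}\le1/3$, and the bound improves to
$3e^{-3z^2/2}=o(1/n)$. So the set $\{k:|\xi_k|>z\}$ has $O_\P(n^{1/2+\epsilon/2})$
elements, and w.h.p.\ they are all at most $2n/3$. Similarly,
$\max_k|\xi_k|\le2\sqrt{\log n}$ w.h.p. On the event
$N(\wh\Delta)^2\le n^{-1/2-\epsilon}$, it follows from \eqref{m1}, \eqref{RN} and
the Cauchy--Schwarz inequality that
$\sum_{k:\,|\xi_k|>z}|\wh\Delta_k\xi_k|=o_\P(1)$. By \eqref{l1}, on this event,
\begin{equation}\label{gainup}
\Gamma\le2\sqrt{r(0)/n}\;\big(\kappa-1+o_\P(1)\big)\,z .
\end{equation}

We obtain a larger gain by the truncated second moment method, as used for the
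random energy model. Let $m=\lfloor n/\log^2n\rfloor$ and, for $1\le k\le m$,
\[
\omega_k^0=m^{-1}e^{\theta\xi_k-\theta^2/2}\,\mathbf 1_{\Omega_n},\qquad
\omega_k=\omega_k^0\,\mathbf 1\{|\xi_k-\theta|\le\sqrt\theta\}.
\]
The set $\mathcal H=\{k:|r(k)|>\log^{-2}n\}$ has $O(\log^4n)$ elements, since
$r\in\ell^2$. By Lemma \ref{mgf}, $\E\omega_k^0=(1+o(1))/m$. Also
$\E[\omega_j^0\omega_k^0]=(1+o(1))/m^2$ if $j-k\notin\mathcal H$, and
$\E[\omega_j^0\omega_k^0]\le2e^{\theta^2}/m^2$ in all cases. As
$e^{\theta^2}\log^4n=o(m)$, we get $\sum_k\omega_k^0\to1$ in $L^2$. The inequality
\[
\mathbf 1\{|\xi-\theta|>\sqrt\theta\}\le
e^{\sqrt\theta(\xi-\theta)-\theta}+e^{-\sqrt\theta(\xi-\theta)-\theta}
\]
and Lemma \ref{mgf} give $\E\sum_k(\omega_k^0-\omega_k)\le3e^{-\theta/2}$. Hence
$|\omega|_1\to1$ in probability. By construction,
$\max_k\omega_k\le n^{-1/2-\epsilon/4+o(1)}$. Separating the pairs with
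$j-k\in\mathcal H$ and using \eqref{rdecay}, we find for some $c>0$
\[
|a*\omega|_2^2=\sum_{j,k}\omega_j\omega_k\,r(j-k)
\le C(\log n)^4|\omega|_1\max_k\omega_k+O_\P\Big(\frac1m\sum_{|k|<m}|r(k)|\Big)
=O_\P(n^{-1/2-c}).
\]
Let $y=(\kappa-1)\omega/|\omega|_1$. Then $u+y\in\Sn(\kappa)$ and
$Z(y)\ge\sqrt{r(0)/n}\,(\kappa-1)(\theta-\sqrt\theta)$. By Lemma \ref{per} with
$q$ large, $\nn{y*x}^2=o_\P(n^{-1/2})$. Therefore
\[
\Gamma\ge2\sqrt{r(0)/n}\;\big(\kappa-1+o_\P(1)\big)\,\theta .
\]
Since $\theta/z$ is a constant larger than $1$, comparison with \eqref{gainup}
shows that $N(\wh\Delta)^2>n^{-1/2-\epsilon}$ w.h.p.
\end{proof}

\begin{proof}[Proof of Proposition \ref{interp}]
Almost surely, $F(z)=\sum_{t\ge1}X_tz^t$ is analytic in the unit disc and not
identically zero, and by Lemma \ref{zeros} it has a zero $s\in(0,1)$. Write
$F(z)=P(z)(1-z/s)F_1(z)$, where $P$ is a real polynomial, $F_1(0)=1$, and $F_1$ is
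analytic in the unit disc with no zero in $|z|\le s$. Let $F_{1,m}$ be the Taylor
polynomial of degree $m$ of $F_1$. Then $F_{1,m}/F_1\to1$ uniformly on a disc of
radius larger than $s$. By Cauchy's estimates, for large $m$,
\[
F_{1,m}(z)/F_1(z)=1+\sum_{i\ge1}b_iz^i\qquad\mbox{with}\quad\sum_{i\ge1}|b_i|s^i<1 .
\]
Define $v$ by
\[
1-\sum_{k\ge1}v_kz^k=\frac{1-2z/s}{1-z/s}\;\frac{F_{1,m}(z)}{F_1(z)}\qquad(|z|<s).
\]
Then $v_ks^k=1+\sum_{i<k}b_is^i-b_ks^k>0$. The generating function of the
residuals $X_t-\wh m_t(v)$ is $(1-\sum_kv_kz^k)F(z)=(1-2z/s)P(z)F_{1,m}(z)$, which
is a polynomial. Since $v^{<n}\in\Sn(\infty)$, $n\wh\sigma_n^2$ is at most the sum
of the squared coefficients of this polynomial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mean}]
Let $\overline X_n=\frac1n\sum_{t=1}^nX_t$. For $t\geq1$, centering replaces $x_t$
by $x_t-\overline X_n$, and $e_t$ by $e_t-\overline X_nU_{t-1}$. By \eqref{ab} with
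$y=n$, \eqref{trunc} and \eqref{whittle} below, for any interval
$I\subset\{1,\ldots,n\}$ and any $t\le n$,
\[
\Big\|\sum_{i\in I}X_i\Big\|_q\le\frac{C\sqrt n}{W(n)},\qquad
\Big\|\sum_{i\in I}e_i\Big\|_q\le C\sqrt n,\qquad
\|\overline X_nU_{t-1}\|_q\le\frac{C\,W(t)}{\sqrt n\,W(n)}\le\frac C{\sqrt t}.
\]
Also, a sum of distinct $\eps_i$ with weights $U_{t-1}$, $t\in I$, has $L^2$ norm
at most $C\sqrt n\,W(n)$. Expanding the products, we see that $H_{jk}$ and
$G_{jk}$ change by $O(n^{-1/2})$ and $O(n^{-1}W(n)^{-2})$ in every $L^q$, and that
$\langle e,B^je\rangle$ changes by $O(\log n/n)$ in $L^1$, uniformly in $j$ and
$k$. These changes are within the error bounds used in the proofs of Theorems
\ref{rate} and \ref{clt}. Those proofs therefore apply, with the same seminorm $N$.
\end{proof}

\subsection{Proofs of additional lemmas}

We use Whittle's inequalities \cite{Wh}: for $q\ge2$ and real coefficients,
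\begin{equation}\label{whittle}
\Big\|\sum_ib_i\eps_i\Big\|_q\le C_q|b|_2,\qquad
\Big\|\sum_{i,j}b_{ij}\big(\eps_i\eps_j-\E[\eps_i\eps_j]\big)\Big\|_q^2
\le C_q\sum_{i,j}b_{ij}^2 .
\end{equation}
For finitely many square integrable linear forms $Y_t,Y'_t$ in $(\eps_i)$, the
second inequality gives, by truncation,
\begin{equation}\label{bilin}
\Big\|\sum_t\big(Y_tY'_t-\E[Y_tY'_t]\big)\Big\|_q^2
\le C_q\sum_{s,t}\E[Y_sY_t]\,\E[Y'_sY'_t].
\end{equation}

\begin{lem}\label{mom}
Let $q\ge2$ and $0<\beta'<\beta$. Uniformly in $0\le j<n$ and $1\le k<n$,
\[
\Big\|H_{jk}-\Big(1-\frac jn\Big)a_{j-k}\Big\|_q\le\frac{C\sqrt{n-k}}n,\quad
\|G_{jk}-\E G_{jk}\|_q\le\frac C{n^{\beta'}},\quad
\|\langle e,B^je\rangle-\wh\gamma_j\|_1\le\frac{C\log n}n .
\]
\end{lem}

\begin{proof}
We have $nH_{jk}=\sum_t(\eps_{t-j}+\wt m_{t-j})X_{t-k}$, where
$\max(j,k)<t\le n$. The part containing $\eps$ has mean $(n-j)a_{j-k}$, and by
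\eqref{bilin} its centered $L^q$ norm is at most $C\sqrt{n-k}$. The other part
obeys the same bound by H\"older's inequality, since
$\|\wt m_t\|_{2q}\le Ct^{-1/2}$.

By \eqref{bilin}, $\|G_{jk}-\E G_{jk}\|_q^2\le Cn^{-1}\sum_{|i|<n}r(i)^2$. Since
$1/(1-\beta')<\min(2,1/(2d))$, the Hausdorff--Young inequality gives
$r\in\ell^{1/\beta'}$. By H\"older's inequality the last sum is at most
$Cn^{1-2\beta'}$.

Finally, $n(\langle e,B^je\rangle-\wh\gamma_j)=\sum_{t=j+1}^n
(\eps_t\wt m_{t-j}+\wt m_t\eps_{t-j}+\wt m_t\wt m_{t-j})$. The $\wt m_t$ are
independent of $(\eps_i)_{i\ge1}$. By \eqref{trunc}, the first two sums have $L^2$
norm at most $C\sqrt{\log n}$ and the third has $L^1$ norm at most $C\log n$.
\end{proof}

\begin{lem}\label{per}
For each $q\ge2$ there are random variables $\Lambda_n=O_\P(1)$ such that
\[
\nn{y*x}^2\le\Lambda_n\,|y|_1^{2/q}\,|a*y|_2^{2-2/q}\qquad
\mbox{for all }y=(y_k)_{k\ge1}\in\ell^1 .
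\]
\end{lem}

\begin{proof}
Let $P_n(\lambda)=n^{-1}|\sum_{t=1}^nX_te^{it\lambda}|^2$. Its mean is the average
of $f(\mu)$ against the Fej\'er kernel centered at $\lambda$. For
$|\mu|\ge|\lambda|/2$ we have $f(\mu)\le Cf(\lambda)$. On $|\mu|<|\lambda|/2$ the
kernel is at most $C/|\lambda|$, and the integral of $f$ is at most
$C|\lambda|f(\lambda)$. Hence $\E P_n(\lambda)\le Cf(\lambda)$, and
$\|P_n(\lambda)\|_q\le Cf(\lambda)$ by \eqref{whittle}. It follows that
$\int f\,(P_n/f)^q=O_\P(1)$. With $Y(\lambda)=\sum_ky_ke^{ik\lambda}$, Parseval's
identity and H\"older's inequality give
\[
2\pi\nn{y*x}^2\le\int|Y|^2P_n\le\Big(\int|Y|^2f\Big)^{1-1/q}
\Big(|y|_1^2\int f\,(P_n/f)^q\Big)^{1/q}.\qedhere
\]
\end{proof}

The next lemma uses the classical method of sign changes for random polynomials
(see \cite{EO}).

\begin{lem}\label{zeros}
Let $0<\eta<1/2$. W.h.p., $F(s)=\sum_{t\ge1}X_ts^t$ has a real zero with
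$n^{\eta-1}\le1-s\le n^{2\eta-1}$.
\end{lem}

\begin{proof}
For $s=1-1/y$ and $y\ge2$, $|\sum_{t\ge1}s^te^{it\lambda}|$ has the order of
$\min(y,1/|\lambda|)$. Thus, for $y\le y'$ and $s'=1-1/y'$,
\[
\E[F(s)^2]\ge\frac{c\,y}{W(y)^2},\qquad
|\E[F(s)F(s')]|\le Cy\int\min(y',1/|\lambda|)f(\lambda)\,d\lambda
\le\frac{C\,y}{W(y')^2}.
\]
The correlation is at most $C\sqrt{y/y'}\,W(y)/W(y')$ in absolute value. Take
$y_i=n^{1-\eta_i}$ for distinct $\eta_1,\ldots,\eta_p$ in $[\eta,2\eta]$. Since
$d<1/2$, the correlations between the corresponding $F(s_i)$ tend to $0$. Each
$\eps_j$ appears in $F(s)$ with a coefficient of modulus at most $|a|_2\sqrt y$,
which is negligible compared with the standard deviation. By Lindeberg's theorem,
the normalized $F(s_i)$ converge to independent Gaussian variables. The
probability of no sign change among them tends to $2^{1-p}$, and $p$ is arbitrary.
\end{proof}

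\begin{lem}\label{mgf}
Let $d<1/4$. Then $r\in\ell^2$ and, for some $c>0$,
\begin{equation}\label{rdecay}
\sum_{|k|<m}|r(k)|\le C\,m^{1/2-c}.
\end{equation}
Put $\xi_k=\sqrt{n/r(0)}\,Z_k$ and $\Sigma_{jk}=(1-\max(j,k)/n)\,r(j-k)/r(0)$.
There are events $\Omega_n$ with $\P(\Omega_n)\to1$ such that, uniformly in
$1\le j,k<n$ and $|\theta|,|\theta'|\le3\sqrt{\log n}$,
\[
\E\big[e^{\theta\xi_j+\theta'\xi_k}\mathbf 1_{\Omega_n}\big]=(1+o(1))\,e^{S/2},
\qquad S=\theta^2\Sigma_{jj}+2\theta\theta'\Sigma_{jk}+\theta'^2\Sigma_{kk}.
\]
\end{lem}

\begin{proof}
Here $f\in L^p$ for some $p>2$, so $r\in\ell^2$, and
$f(\lambda)\le C|\lambda|^{-1/2}$. For small $h>0$, the bound in \eqref{Phiup}
gives $|\Phi(e^{i(\lambda+h)})-\Phi(e^{i\lambda})|\le Ch^{d/2}$. Hence
\[
|f(\lambda+h)-f(\lambda)|\le Ch^{d/2}f(\lambda)f(\lambda+h)\le Ch^{d/4}
\qquad\mbox{for }|\lambda|\ge2h^{d/4}.
\]
Using H\"older's inequality on the remaining arc, we get
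$\int|f(\cdot+h)-f|^2\le Ch^{2c}$ for some $c\in(0,1/2)$. Parseval's identity with
$h=1/m$ yields $\sum_{m\le|k|<2m}r(k)^2\le Cm^{-2c}$. Applying the Cauchy--Schwarz
inequality on dyadic blocks gives \eqref{rdecay}.

Let $T_k=\sum_{t=1}^n\wt m_tx_{t-k}$. We have
$|\E[\wt m_tX_{t-k}]|\le|r|_2(\sum_{i\ge t}u_i^2)^{1/2}\le CW(t)/\sqrt t$, so
$|\E T_k|\le C\sqrt n\,W(n)$. By \eqref{bilin},
\[
\|T_k-\E T_k\|_q^2\le C\sum_{s,t=1}^n\frac{|r(s-t)|}{\sqrt{st}}\le C\sqrt n\,\log n .
\]
Let $\Omega_n$ be the event on which
\[
\max_{1\le t\le n}(|\eps_t|+|X_t|)\le n^{1/20},\qquad
\max_{k<n}|T_k|\le n^{(1-d)/2},\qquad\zeta_n\le n^{-1/4}.
\]
By the moment bounds, $\P(\Omega_n^c)$ decreases faster than any power of $n$.

Let $\eps'_t$ and $x'_t$ be $\eps_t$ and $x_t$, set to $0$ when their modulus
exceeds $n^{1/20}$. A Taylor expansion gives
$\psi(w):=\log\E e^{w\eps'_0}=w^2/2+O(n^{-5/4})$ for $|w|\le n^{-5/12}$. Let
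$w_t=(\theta x'_{t-j}+\theta'x'_{t-k})/\sqrt{nr(0)}$, replaced by $0$ from the
first $t$ at which $\sum_{s\le t}w_s^2$ would exceed $37\log n$. This sequence is
predictable and $2|w_t|\le n^{-5/12}$. Therefore
\[
\mathcal E=\exp\sum_{t=1}^n\big(w_t\eps'_t-\psi(w_t)\big)
\]
has mean $1$. Comparing $\mathcal E^2$ with the same expression for $2w_t$ gives
$\E[\mathcal E^2]\le2n^{37}$. By the Cauchy--Schwarz inequality,
$\E[\mathcal E\mathbf 1_{\Omega_n}]=1-o(1)$. On $\Omega_n$ no truncation or
stopping occurs, because $\sum_tw_t^2=S+o(1)$ and $S\le36\log n$. There we have
$\mathcal E=\exp(\theta\xi_j+\theta'\xi_k-S/2+o(1))$ uniformly, which proves the
lemma.
\end{proof}

\end{document}
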